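\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathop{\rm var}}
\newcommand{\cov}{\mathop{\rm cov}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\hh}{\hat{h}}

\title{Universal damping for expectation propagation in random order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation propagation has been conjectured to converge whenever the likelihood is log-concave. When it oscillates, the usual remedies are to visit the observations in random order and to damp the updates. We study what these remedies achieve. Random order is not enough: without damping, or with any step size above $1/2$, there is a one-dimensional probit model on which the algorithm almost surely fails to converge. In contrast, a step size of $1/5$ makes the fixed point attracting for every Gaussian prior and all smooth log-concave scalar likelihoods. The local rate is $O(\log n)$ passes over the $n$ observations per digit of accuracy, whatever the dimension and the conditioning. When the prior is annealed, the same updates converge from the standard initialization in polynomially many passes.
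\end{abstract}

\section{Introduction}

Posterior distributions in generalized linear models and Gaussian process classification have no closed form, and are often replaced by Gaussian approximations. Expectation propagation (EP)~\cite{minka,opper} is among the most accurate ways of obtaining one~\cite{kuss}. It keeps a Gaussian factor for each observation, and refits the factors one at a time by matching two moments.

The updates are not descent steps for any known objective, and their convergence is poorly understood. Log-concavity of the likelihood ensures that they are well defined~\cite{seeger}, and a conjecture of Csat\'o, recorded in~\cite[Section 3.6]{gpml}, states that it also ensures convergence. General guarantees are available for double-loop algorithms, which solve an optimization problem at each iteration~\cite{heskes,opper,nickisch}. For EP itself, Dehaene and Barthelm\'e~\cite{dehaene} show that, in fixed dimension and with many observations, parallel updates behave like Newton's method. They may diverge from a poor starting point, while from a good one they remain in a small region, inside which convergence is left open.

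In practice, oscillations are handled by randomizing the order of the updates and by \emph{damping}, that is, by moving only a fraction $\gamma$ of the way to the new factor. This raises two questions. Is the conjecture true for the random order? If not, must $\gamma$ be tuned to the model, like the step size of gradient descent, or is there a value that stabilizes all models?

In this paper, we answer both questions. In Section~\ref{sec:negative}, we show that the conjecture is false for the random order, and remains false for every $\gamma>1/2$. In Section~\ref{sec:positive}, we show that every $\gamma\leqslant 1/5$ gives local linear convergence on all models, at a rate which depends on the model only through $\log n$, and we deduce a global guarantee by annealing.

The positive results rest on the analysis of a single update in Section~\ref{sec:single}. Its first and second derivatives are controlled by one number, the share of the precision which is due to the observation, and this number satisfies a differential inequality of the generalized self-concordance type~\cite{bach}. In Section~\ref{sec:ep}, we use these numbers to define a norm in which the errors of all observations can be added without paying for the dimension.

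\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. Unless stated otherwise, $c$ and $C$ are positive universal constants which may change from line to line. Quadratic polynomials are considered up to additive constants, and are expanded in the basis
$$\psi(\xi)=\big(\xi,\ (\xi^2-1)/\sqrt2\big)^\top ,$$
which is orthonormal for the standard normal distribution. The standard normal distribution function is $\Phi$.

\section{Taylor expansions of a single update}
\label{sec:single}

In this section, $\varphi:\rb\to\rb$ is convex with a continuous and bounded second derivative, and $\pi$ is a Gaussian density on $\rb$, called the \emph{cavity}. The \emph{tilted} distribution is proportional to $\pi e^{-\varphi}$. If $\hat\pi$ is the Gaussian density with the same mean $\mu$ and variance $\sigma^2$ as the tilted distribution, the EP update is the quadratic polynomial
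$$T(\pi)=\log(\hat\pi/\pi).$$
Proofs for this section are in Appendix~\ref{app:single}.

\subsection{Moments of the tilted distribution}

We call $h=1-\sigma^2/\var(\pi)$ the \emph{leverage}. It lies in $[0,1)$ by the Brascamp--Lieb inequality (see, e.g.,~\cite{wellner}). Let $X=(u-\mu)/\sigma$, where $u$ has the tilted distribution, and let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $X$. We define
\begin{equation}
\label{eq:A}
M=\E\big[\psi(X)\psi(X)^\top\big],\qquad
A=M-I=\begin{pmatrix}0&\kappa_3/\sqrt2\\ \kappa_3/\sqrt2&\kappa_4/2\end{pmatrix}.
\end{equation}
We fix a number $L\geqslant1$ and set $\hh=h+e^{-L}$.

\begin{proposition}[Moments and leverage]
\label{prop:moments}
For $3\leqslant k\leqslant 6$, the $k$-th moment of $X$ differs from that of a standard normal variable by at most $CL^{(k-2)/2}\hh$. In particular, $\|A\|\leqslant CL\hh$. Moreover, there is a universal $c_0\in(0,1/2]$ such that each eigenvalue $m$ of $M$ satisfies
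\begin{equation}
\label{eq:eig}
c\leqslant m\leqslant 4.7,\qquad\qquad 1-\frac1m\leqslant\Big(1-\frac{c_0}{L}\Big)\hh .
\end{equation}
\end{proposition}

The two eigenvalues of $A$ play different roles. The positive one is at most of order $\hh$, but it may exceed $1$. The negative one may be much larger than $\hh$ in magnitude.

\subsection{Self-concordance of the update}

For $y\in\rb^2$ such that $\pi_y(u)\propto\pi(u)\exp[y^\top\psi(\frac{u-\mu}{\sigma})]$ is a proper Gaussian density, we write
$$T(\pi_y)-T(\pi)=\mathcal T(y)^\top\psi\Big(\frac{\cdot-\mu}{\sigma}\Big),$$
and we denote by $h(y)$ the leverage for the cavity $\pi_y$.

\begin{proposition}[Expansion of the update]
\label{prop:taylor}
We have $\mathcal T'(0)=A$ and $|h'(0)y|\leqslant CL|y|\,\hh$. If $\pi_y$ is proper and $|y|\leqslant c/L$, then
\begin{equation}
\label{eq:taylor}
|\mathcal T(y)-Ay|\leqslant CL^2\,\hh\,|y|^2 .
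\end{equation}
\end{proposition}

The bound on $h'$ controls the variation of a curvature by the curvature itself, and we integrate it as in~\cite[Lemma 1]{bach}. No third derivative of $\varphi$ is needed, and the bound on $\varphi''$ does not enter the constants. The factor $\hh$ in \eq{taylor} is what will allow us to sum the remainders over the observations.

\section{Application to expectation propagation}
\label{sec:ep}

We consider a posterior density on $\rb^p$ proportional to
$\mathcal N(w;w_0,\Sigma_0)\prod_{i=1}^n e^{-\varphi_i(x_i^\top w)}$,
under the following assumptions:
\begin{itemize}
\item[\textbf{(A1)}] \emph{Gaussian prior}: $\Sigma_0$ is positive definite, and $x_i\neq0$ for all $i$.
\item[\textbf{(A2)}] \emph{Log-concave likelihood}: each $\varphi_i$ is twice continuously differentiable, with $0\leqslant\varphi_i''\leqslant\beta$ for some finite $\beta$.
\end{itemize}
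This covers logistic and probit regression. It also covers their Gaussian process versions, by taking for $x_i$ the rows of a square root of the kernel matrix.

EP maintains one \emph{site} $\lambda_i(u)=\nu_iu-\tau_iu^2/2$ per observation, with $\tau_i\geqslant0$, and the approximation
$$q_\lambda(w)\propto\mathcal N(w;w_0,\Sigma_0)\prod_{i=1}^n e^{\lambda_i(x_i^\top w)} .$$
The $i$-th cavity is the distribution of $x_i^\top w$ once the $i$-th factor is removed from $q_\lambda$. We denote by $T_i(\lambda)$ the update of Section~\ref{sec:single} for this cavity and for $\varphi_i$. It does not depend on $\lambda_i$, and its precision lies in $[0,\beta]$ by the Brascamp--Lieb and Cram\'er--Rao inequalities.

\emph{Random-order EP with step size $\gamma\in(0,1]$} is the Markov chain $(\lambda^t)$ which, at each step, draws an index $i$ uniformly and independently of the past, and sets
$$\lambda_i\leftarrow(1-\gamma)\lambda_i+\gamma\,T_i(\lambda).$$
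A \emph{pass} consists of $n$ steps. The standard initialization is $\lambda^0=0$, and undamped EP is the case $\gamma=1$. A \emph{fixed point} satisfies $T_i(\lambda)=\lambda_i$ for all $i$. We will need the following fact (see proof in Appendix~\ref{app:unique}).

\begin{proposition}[Fixed point]
\label{prop:unique}
Assume \textbf{(A1)} and \textbf{(A2)}. There is exactly one fixed point $\lambda^*$, and the Jacobian of $\lambda\mapsto(T_i(\lambda)-\lambda_i)_i$ at $\lambda^*$ is invertible.
\end{proposition}

Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $x_i^\top w$ under $q_{\lambda^*}$, and let $\xi_i=(x_i^\top w-\mu_i)/\sigma_i$. The $i$-th tilted distribution at $\lambda^*$ has the same mean and variance, and its leverage is $h_i=\tau_i^*\sigma_i^2$. From now on we take
$$L=2\log n+L_0,$$
where the universal constant $L_0\geqslant1$ is large enough that $ne^{-L}\leqslant c_0/(2L)$ for all $n$. We use the coordinates $e_i\in\rb^2$ and the norm given by
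\begin{equation}
\label{eq:norm}
(\lambda_i-\lambda_i^*)(x_i^\top w)=e_i^\top\psi(\xi_i),\qquad\quad
\|\lambda-\lambda^*\|_*^2=\|e\|_*^2=\sum_{i=1}^n\frac{|e_i|^2}{\hh_i}.
\end{equation}
This norm is affine invariant. It controls the whole approximation: by Lemma~\ref{lemma:gauss} below, the variance of $\log(q_\lambda/q_{\lambda^*})$ under $q_{\lambda^*}$ is at most $2\|e\|_*^2$.

\section{Failure of convergence for large step sizes}
\label{sec:negative}

Our first theorem disproves the conjecture for the random order (see proof in Appendix~\ref{app:negative}).

\begin{theorem}[Almost sure non-convergence]
\label{theo:negative}
Let $\gamma\in(1/2,1]$. There is a model with $p=1$, a Gaussian prior, and probit likelihoods with offsets, $\varphi_i(u)=-\log\Phi(u+o_i)$, on which random-order EP with step size $\gamma$, started at $\lambda^0=0$, almost surely does not converge.
\end{theorem}

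\paragraph{Mechanism.} The model has one observation with leverage close to one and a nearly exponential tilted distribution, for which $M_{22}$ is close to $4$. It also has many copies of a very well classified observation. These carry little precision in total, but their matrices $A$ have a large negative sum, so that together they quickly restore the variance of $q_\lambda$ after any perturbation. Each update of the first site then overshoots, and multiplies the error in its precision by about $1-4\gamma$. This is less than $-1$ when $\gamma>1/2$.

\paragraph{Relationship to previous work.} The divergence described in~\cite{dehaene} is caused by the starting point, as for Newton's method. Here the only fixed point is repelling, so that coming close to it does not help.

\section{Convergence with a universal step size}
\label{sec:positive}

\subsection{Local convergence}

The instability of Theorem~\ref{theo:negative} disappears, for all models at once, below a fixed step size (see proof in Appendix~\ref{app:local}).

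\begin{theorem}[Universal damping]
\label{theo:local}
Assume \textbf{(A1)} and \textbf{(A2)}. Let $\gamma\in(0,1/5]$ and $\delta\in(0,1)$. If $\|\lambda^0-\lambda^*\|_*^2\leqslant c\delta/L^7$, then, with probability at least $1-\delta$, for all $t\geqslant0$,
\begin{equation}
\label{eq:rate}
\|\lambda^t-\lambda^*\|_*^2\leqslant\frac{CL}{\delta}\exp\Big(-\frac{c\gamma t}{nL}\Big)\|\lambda^0-\lambda^*\|_*^2 .
\end{equation}
\end{theorem}

For $\gamma=1/5$, the bound is halved every $O(\log n)$ passes. Neither the rate nor the radius involves $p$, $\beta$, the prior or the design. The leverages may be arbitrarily close to one, and the posterior need not be close to a Gaussian.

\paragraph{Role of the order.} No universal step size exists when all sites are updated in parallel. For every $\gamma>0$, Appendix~\ref{app:models} gives a probit model whose fixed point is linearly unstable for parallel updates. Damping also has limits for other message-passing schemes: Gaussian belief propagation can be unstable on a single model for all step sizes~\cite{watanabe}.

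\subsection{Global convergence by annealing}

Since the radius in Theorem~\ref{theo:local} is explicit, we may track the fixed point while the prior changes, as in path-following methods~\cite{nn}. We need one more assumption:
\begin{itemize}
\item[\textbf{(A3)}] \emph{Bounded likelihood}: $\Gamma=\sum_{i=1}^n\big[\varphi_i(x_i^\top w_0)-\inf\varphi_i\big]$ is finite.
\end{itemize}
Let $d$ be the rank of $(x_1,\dots,x_n)$, and let $R^2=\max_ix_i^\top\Sigma_0x_i$. For suitable universal constants $C_1,C_2,C_3$, we define
$$\Lambda=C_1\log\frac{2n(1+\Gamma)(1+\beta R^2)}{\delta},\qquad
J=\Big\lceil\frac{C_2(d+\Gamma)\Lambda^{11}}{\delta}\Big\rceil .$$
The annealed algorithm starts at $\lambda=0$ and uses $\gamma=1/5$. For $j=0,\dots,J-1$, it performs $\lceil C_3\Lambda^2\rceil$ passes with the prior covariance $e^{-\Lambda(1-j/J)}\Sigma_0$, keeping the sites from one stage to the next. It then continues with the true prior.

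\begin{theorem}[Convergence from the standard initialization]
\label{theo:global}
Assume \textbf{(A1)}, \textbf{(A2)} and \textbf{(A3)}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\geqslant0$, the iterate obtained $t$ steps after the end of the annealing satisfies $\|\lambda-\lambda^*\|_*^2\leqslant Ce^{-ct/(nL)}$.
\end{theorem}

The proof is in Appendix~\ref{app:global}. For logistic or probit classification with a centered prior, we have $\Gamma=n\log2$. The annealing then takes $n/\delta$ passes up to logarithmic factors, and the scale of the kernel appears only in these factors.

\section{Conclusion}

For log-concave likelihoods, a random order does not make EP converge, but a random order together with a fixed amount of damping makes its fixed point attracting, at a rate that is insensitive to dimension and conditioning.

Several questions remain. First, our results place the largest universal step size between $1/5$ and $1/2$, and do not determine it. Second, Theorem~\ref{theo:local} is local: we have not shown that the annealing in Theorem~\ref{theo:global} can be removed, and we have not optimized the logarithmic exponents. Finally, we have considered indices drawn with replacement and scalar sites. Random permutations, and the multivariate sites of multi-class models, would require new arguments.

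\appendix

\section{Proofs for a single update}
\label{app:single}

\subsection{Proof of Proposition~\ref{prop:moments}}

Let $\rho=1-h$. The variable $X$ has a density $e^{-U}$, where $U''$ is bounded and $U''\geqslant\rho>0$. We use the following standard facts~\cite{lovasz,wellner}: this density is at most $1$, each absolute moment of $X$ is bounded by a universal constant, and $\mathbb P(|X|>t)\leqslant2e^{-\rho t^2/2}$.

For a polynomial $f$ with $\E f(X)=0$, let $F(x)=e^{U(x)}\int_x^\infty fe^{-U}$. Then $f=U'F-F'$, and $F,F',F''$ have at most polynomial growth. Integration by parts gives, for every $g$ such that $g$ and $g'$ have polynomial growth,
\begin{equation}
\label{eq:ibp}
\E[fg]=\E[Fg'],\qquad\E f^2=\E (F')^2+\E[U''F^2].
\end{equation}
For $f(x)=x$, the function $F$ is the Stein kernel of $X$, which we denote by $K$. It is positive, $\E K=1$, and it satisfies the weighted Poincar\'e inequality $\var g(X)\leqslant\E[K(g')^2]$ (see~\cite{saumard}).

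\paragraph{Moments.} Let $\omega=1-\rho K$. We have $\omega(x)e^{-U(x)}=\int_x^\infty(U'(y)-\rho y)e^{-U(y)}dy$. This is nonnegative, because $U'(y)-\rho y$ is nondecreasing and has mean zero. Thus $0\leqslant\omega\leqslant1$ and $\E\omega=h$. From $\E X^k=(k-1)\E[KX^{k-2}]$, we get
$$\E X^k-(k-1)\E X^{k-2}=h\,\E X^k-(k-1)\E[\omega X^{k-2}].$$
If $h\leqslant1/2$, splitting according to whether $|X|\leqslant C\sqrt L$ gives $\E[\omega|X|^j]\leqslant CL^{j/2}h+e^{-L}$ for $j\leqslant4$. The bounds on the moments follow by induction on $k$. If $h>1/2$, they hold because the moments are bounded.

\paragraph{Second moment of $K$.} The following computation is similar to those made for moment measures in~\cite{klartag}. Differentiating $K'=U'K-x$ gives $K''-U'K'=U''K-1$. We multiply by $K^2$ and integrate by parts:
$$2\E[K(K')^2]=\E K^2-\E[U''K^3]\leqslant(1-\rho)\E K^2,$$
where we used $\E K^3\geqslant\E K^2\,\E K$. Since $\E K^2-1\leqslant\E[K(K')^2]$, we obtain
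\begin{equation}
\label{eq:K2}
\E K^2\leqslant\frac{2}{1+\rho},\qquad\text{and hence}\qquad|\kappa_3|=2|\cov(K,X)|\leqslant2 .
\end{equation}

\paragraph{Eigenvalues.} We refine the $L^2$ argument of~\cite{cfm}. Let $\theta$ be a unit eigenvector of $M$ with eigenvalue $m$, and let $f=\theta^\top\psi$. By \eq{ibp}, we have $\E F=m\theta_1$ and $\E[XF]=m\theta_2/\sqrt2$. Moreover, $\E F^2\geqslant(\E F)^2+(\E[XF])^2$ and $(\E[XF])^2=(\E[KF'])^2\leqslant\E K^2\,\E(F')^2$. Therefore
$$m=\E f^2\geqslant m^2\Big[\frac{(1+\rho)\theta_2^2}{4}+\rho\theta_1^2+\frac{\rho\theta_2^2}{2}\Big],$$
that is,
\begin{equation}
\label{eq:cfm}
\frac1m\geqslant\rho+\frac{h\theta_2^2}{4}\geqslant\frac{\theta_2^2}{4}.
\end{equation}
Suppose that $a=m-1>0$. The first row of $A\theta=a\theta$ gives $\theta_2^2=a^2/(a^2+\kappa_3^2/2)$. With \eq{K2} and \eq{cfm}, this implies $(a+1)a^2\leqslant4(a^2+2)$, hence $a<3.7$.

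If $a\leqslant\hh/2$, the last bound in \eq{eig} is immediate. Otherwise, $\kappa_3^2\leqslant CL\hh^2$ gives $\theta_2^2\geqslant c/L$, and the bound follows from \eq{cfm}, which reads $1-1/m\leqslant h(1-\theta_2^2/4)$.

Finally, the set $\{|x|\leqslant2:|f(x)|\leqslant\varepsilon\}$ has length at most $C\sqrt\varepsilon$. Thus $\mathbb P(|f(X)|>\varepsilon)\geqslant3/4-C\sqrt\varepsilon$, which gives $m\geqslant c$.

\subsection{Proof of Proposition~\ref{prop:taylor}}

We differentiate at $0$ in the direction $y$. The tilted expectation of $\psi$ has derivative $My$. For the standard Gaussian, the corresponding matrix is $I$, so that $\log\hat\pi$ has derivative $(My)^\top\psi$. This gives $\mathcal T'(0)=A$.

In the variable $X$, the tilted variance has derivative $\sqrt2(My)_2$, and the cavity precision $\rho$ has derivative $-\sqrt2y_2$. Hence $h'(0)y=\sqrt2\,((hM-A)y)_2$, which is at most $CL|y|\hh$ in absolute value.

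We now apply these formulas along the segment $\pi_{ty}$, $t\in[0,1]$, which consists of proper cavities. Let $\mu_t$ and $\sigma_t$ be the tilted mean and standard deviation in the original variable $X$, and let $A_t$, $M_t$, $\hh_t$ be the associated quantities. The change from the basis $\psi(X)$ to the basis $\psi((X-\mu_t)/\sigma_t)$ acts on coefficients through
$$J_t=\begin{pmatrix}\sigma_t&\sqrt2\mu_t\sigma_t\\0&\sigma_t^2\end{pmatrix},
\qquad\text{so that}\qquad\frac{d}{dt}\mathcal T(ty)=J_t^{-1}A_tJ_ty .$$
Since $\|M_t\|\leqslant4.7$, we have $|\dot\mu_t|+|\dot\sigma_t|\leqslant C\sigma_t|J_ty|$. For $|y|\leqslant c$, this gives $\|J_t-I\|+\|\dot J_t\|\leqslant C|y|$ on $[0,1]$. We also have $|\frac{d}{dt}\log\hh_t|\leqslant CL|y|$, and thus $\hh_t\leqslant2\hh$ when $|y|\leqslant c/L$.

The derivatives in $t$ of the third and fourth standardized moments are linear in $J_ty$. Their coefficients are fixed polynomials in the first six standardized moments. These polynomials vanish at the Gaussian moments, because a Gaussian density remains Gaussian when it is multiplied by $e^{ty^\top\psi}$. Proposition~\ref{prop:moments} thus gives $\|\dot A_t\|\leqslant CL^2\hh|y|$. Together with $\|A_t\|\leqslant CL\hh$, this bounds the second derivative of $t\mapsto\mathcal T(ty)$ by $CL^2\hh|y|^2$, which proves \eq{taylor}.

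\section{Proofs of Theorem~\ref{theo:local} and Proposition~\ref{prop:unique}}
\label{app:local}

Until Appendix~\ref{app:unique}, $\lambda^*$ is an arbitrary fixed point. We write $q=q_{\lambda^*}$, and $A_i$, $M_i$ for the matrices of \eq{A} at site $i$.

\subsection{Gaussian marginals}

For a quadratic polynomial $f$ on $\rb^p$, we set $\|f\|^2=\var_qf$ and $z_i=\cov_q(f,\psi(\xi_i))\in\rb^2$. We also set $g_i=(1-c_0/L)\hh_i$, which lies in $[\hh_i/2,1]$.

\begin{lemma}
\label{lemma:gauss}
There are numbers $b_i$ such that $|z_i|\leqslant b_i\leqslant\|f\|$ and
\begin{equation}
\label{eq:sector}
\sum_ig_ib_i^2\leqslant\Big(1-\frac{c_0}{2L}\Big)\|f\|^2,\qquad\sum_i\hh_ib_i^2\leqslant2\|f\|^2 .
\end{equation}
If $\|f\|\leqslant c$, replacing $q$ by the distribution proportional to $qe^f$ adds $(z_i+r_i)^\top\psi$ to the log-density of $\xi_i$, where $|r_i|\leqslant C\|f\|b_i$. Finally, if $f=\sum_ie_i^\top\psi(\xi_i)$, then $\|f\|^2=\sum_ie_i^\top z_i\leqslant2\|e\|_*^2$.
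\end{lemma}
\begin{proof}
Choose coordinates $G$ in which $q$ is standard normal. Then $\xi_i=v_i^\top G$ for unit vectors $v_i$. The precision of $q$ is the sum of those of the prior and of the sites, so that $\sum_ih_iv_iv_i^\top\preccurlyeq I$.

Write $f=a^\top G+G^\top BG/\sqrt2$ with $B$ symmetric. Then $\|f\|^2=|a|^2+\tr B^2$ and $z_i=(v_i^\top a,v_i^\top Bv_i)$. With $b_i^2=(v_i^\top a)^2+|Bv_i|^2$, we get $\sum_ih_ib_i^2\leqslant\|f\|^2$, and \eq{sector} follows from $ne^{-L}\leqslant c_0/(2L)$.

After the perturbation, $G$ has covariance $(I-\sqrt2B)^{-1}$ and mean $(I-\sqrt2B)^{-1}a$. Thus $\xi_i$ has mean $m=(z_i)_1+O(\|f\|b_i)$ and variance $s=1+\sqrt2(z_i)_2+O(b_i^2)$. The coefficients added to its log-density are $(m/s,(1-1/s)/\sqrt2)$, which gives the bound on $r_i$. The last claim follows from the Cauchy--Schwarz inequality and \eq{sector}.
\end{proof}

We now take $f=\sum_ie_i^\top\psi(\xi_i)$, so that $q_\lambda\propto qe^f$. The $i$-th cavity differs from the one at $\lambda^*$ by the coefficients $y_i=z_i+r_i-e_i$. An update of site $i$ therefore adds $\gamma u_i$ to $e_i$, where $u_i=\mathcal T_i(y_i)-e_i$. The linearization of $u_i$ at $e=0$ is
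\begin{equation}
\label{eq:Delta}
\Delta_i=A_i(z_i-e_i)-e_i .
\end{equation}

\subsection{A Lyapunov function}

Let $P_i$ be the symmetric matrix obtained from $A_i$ by replacing each eigenvalue $a$ by
$$P=\begin{cases}10/|a|&\text{if }a\leqslant-g_i/2,\\ 20/g_i&\text{if }-g_i/2\leqslant a\leqslant2g_i/5,\\ 8/a&\text{if }a\geqslant2g_i/5.\end{cases}$$
By Proposition~\ref{prop:moments}, we have $P\geqslant2$ and $c/(L\hh_i)\leqslant P\leqslant40/\hh_i$. We define
$$V(e)=\sum_ie_i^\top(P_i-I)e_i+\|f\|^2 ,$$
which satisfies
\begin{equation}
\label{eq:equiv}
\frac cL\|e\|_*^2\leqslant V(e)\leqslant C\|e\|_*^2 .
\end{equation}
Adding $\gamma u$ to $e_i$ changes $V$ by $2\gamma u^\top[(P_i-I)e_i+z_i]+\gamma^2u^\top P_iu$. For $\gamma\leqslant1/5$, this is at most $\gamma D_i(u)$, where
$$D_i(u)=2u^\top\big[(P_i-I)e_i+z_i\big]+\tfrac15u^\top P_iu .$$

\begin{lemma}
\label{lemma:lyap}
For all $e$, we have $\sum_iD_i(\Delta_i)\leqslant-(c/L)V(e)$.
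\end{lemma}
\begin{proof}
As in the method of quadratic constraints (see, e.g.,~\cite{lessard}), we add a multiple of \eq{sector} in order to decouple the sites. Fix a site and a vector from an orthonormal eigenbasis of $A_i$, with eigenvalue $a=m-1$. Let $x$, $z$ and $\Delta=az-mx$ be the components of $e_i$, $z_i$ and $\Delta_i$ along this vector, and let $g=g_i$. Define
$$Q=2\Delta\big[(P-1)x+z\big]+\tfrac15P\Delta^2+18(xz-gz^2).$$
Expanding gives the identities
\begin{align*}
Q&=-\frac{18m}{|a|}x^2-18gz^2&&\text{if }a<0,\ P=10/|a|,\\
Q&=-\frac{18}{a}\Big(\frac1m-\frac15\Big)\Delta^2-18\Big(g-\frac am\Big)z^2&&\text{if }a>0,\ P=8/a .
\end{align*}
In both cases, \eq{eig} implies
\begin{equation}
\label{eq:Q}
Q\leqslant0,\qquad Px^2\leqslant C(gz^2-Q).
\end{equation}
For $a>0$, we used $Px^2\leqslant16(az^2+\Delta^2/a)$ and $a\leqslant4.7g$.

The same argument applies to the values $a=-g/2$ and $a=2g/5$, for both of which $P=20/g$. For fixed $(P,g,x,z)$, the quantity $\Delta$ is affine in $a$, so that $Q$ is convex in $a$. Hence \eq{Q} also holds between these two values.

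We sum over the $2n$ eigenvectors and use $\sum_ie_i^\top z_i=\|f\|^2$:
$$\sum_iD_i(\Delta_i)=\sum Q-18\Big(\|f\|^2-\sum_ig_i|z_i|^2\Big)\leqslant\sum Q-\frac{9c_0}{L}\|f\|^2 .$$
On the other hand, \eq{Q} gives $V(e)\leqslant C(\|f\|^2-\sum Q)$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:local}}

Assume that $V=V(e)\leqslant c_1/L^7$, for a small universal $c_1$. We have $\|f\|^2+\sum_i|e_i|^2\leqslant V$, so that $|y_i|\leqslant C(b_i+|e_i|)\leqslant C\sqrt V$. By Lemma~\ref{lemma:gauss} and \eq{taylor},
$$|u_i-\Delta_i|\leqslant\|A_i\|\,|r_i|+CL^2\hh_i|y_i|^2\leqslant CL^2\sqrt V\,\hh_i(b_i+|e_i|).$$
With \eq{sector}, this gives $\|u-\Delta\|_*\leqslant CL^2V$. Moreover, since $Pa^2\leqslant10|a|\leqslant CL\hh_i$,
$$\sum_i\big(\Delta_i^\top P_i\Delta_i+e_i^\top P_ie_i+\hh_i|z_i|^2\big)\leqslant CLV .$$
The Cauchy--Schwarz inequality, the bound $P\leqslant 40/\hh_i$ and Lemma~\ref{lemma:lyap} now give
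$$\sum_iD_i(u_i)\leqslant-\frac cLV+CL^{5/2}V^{3/2}+CL^4V^2\leqslant-\frac{c}{2L}V,$$
provided that $c_1$ is small enough.

Each index is drawn with probability $1/n$. Hence $e^{c\gamma t/(2nL)}V(e^t)$, stopped at the first time when $V(e^t)>c_1/L^7$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$, it never exceeds $V(e^0)/\delta$. The assumption of the theorem ensures that $V(e^0)/\delta\leqslant c_1/L^7$, so that on this event the process is never stopped. \eq{rate} then follows from \eq{equiv}.

\subsection{Proof of Proposition~\ref{prop:unique}}
\label{app:unique}

At any fixed point, the Jacobian is the map $e\mapsto\Delta$. If $\Delta=0$, Lemma~\ref{lemma:lyap} gives $V(e)=0$, hence $e=0$. The Jacobian is thus invertible.

We now replace each $\varphi_i$ by $s\varphi_i$, with $s\in[0,1]$. At a fixed point, let $\bar w$ be the mean of $q$, and let $\E_i$ denote the $i$-th tilted expectation. The derivative of the tilted log-density has mean zero, and the gradient of $\log q$ vanishes at $\bar w$. Therefore
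\begin{equation}
\label{eq:mean}
\tau_i\mu_i-\nu_i=s\,\E_i\varphi_i',\qquad\Sigma_0^{-1}(\bar w-w_0)+s\sum_ix_i\,\E_i\varphi_i'=0 .
\end{equation}
We have $|\E_i\varphi_i'-\varphi_i'(x_i^\top\bar w)|\leqslant\beta(x_i^\top\Sigma_0x_i)^{1/2}$. The gradient of the negative log-posterior at $\bar w$ is thus bounded uniformly in $s$, and by strong convexity so is $\bar w$. Since $\tau_i\in[0,\beta]$, the set of pairs $(s,\lambda)$ such that $\lambda$ is a fixed point is compact.

The updates are continuously differentiable in $(s,\lambda)$ wherever the cavities are proper, and their precisions are nonnegative there. By the implicit function theorem and compactness, the number of fixed points is finite and locally constant in $s$. For $s=0$, the only fixed point is $\lambda=0$.

\section{Proof of Theorem~\ref{theo:negative}}
\label{app:negative}

We construct a family of models, show that the linearized chain grows exponentially for one of them, and then return to the nonlinear chain. The sites are indexed by $0,\dots,N$, so that $n=N+1$.

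\subsection{A family of probit models}
\label{app:models}

Consider the likelihood $\Phi(u)$ and the cavity $\mathcal N(m,v)$. Let $\alpha=m/\sqrt{1+v}$ and $\theta^2=v/(1+v)$, and let $\ell_j$ be the $j$-th derivative of $\log\Phi$ at $\alpha$. Up to a constant, the tilted cumulant generating function is
$$t\mapsto mt+\tfrac12vt^2+\log\Phi\big(\alpha+\theta\sqrt v\,t\big).$$
Hence $h=\theta^2|\ell_2|$, $\kappa_3=\vartheta^3\ell_3$ and $\kappa_4=\vartheta^4\ell_4$, where $\vartheta=\theta/\sqrt{1-h}$. For a given $\alpha$, the parameter $\vartheta$ ranges over an open interval containing $(0,1)$.

Any finite list of such sites with $\sum_ih_i<1$ occurs at the fixed point of a model with $p=1$. Indeed, write $u=o_i+x_iw$, where $o_i$ and $x_i$ are the tilted mean and standard deviation. Let $\lambda_i^*$ be the update for the $i$-th cavity; it has precision $h_i$ in the variable $w$. Then take the prior proportional to $\exp[-w^2/2-\sum_i\lambda_i^*(x_iw)]$.

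\paragraph{Site $0$.} As $\theta\to1$ and then $\alpha\to-\infty$, the pair $(\kappa_3,\kappa_4)$ tends to $(2,6)$, its value for the exponential distribution. Since $\gamma>1/2$, the open set of parameters $(\alpha,\vartheta)$ where $\kappa_3>0$ and $\gamma(1+\kappa_4/2)>2$ is not empty.

On this set, $\kappa_3^4/\kappa_4^3=\ell_3^4/\ell_4^3$ is an analytic function of $\alpha$ alone, and it is not constant, by the asymptotics given below. Thus $(\alpha,\vartheta)\mapsto(\kappa_3,\kappa_4)$ is a local diffeomorphism at some point of the set. We obtain $b>0$, $\bar h<1$ and a nondegenerate compact interval $\mathcal I\subset(0,1)$ such that, for each $\zeta\in\mathcal I$, the matrix
$$A_0=\begin{pmatrix}0&b\\b&a\end{pmatrix},\qquad a=\frac{1/\zeta+1-\gamma}{\gamma},$$
is realized by a probit site of leverage at most $\bar h$. Note that $1-\gamma-\gamma a=-1/\zeta$.

\paragraph{Sites $1,\dots,N$.} Let $k\geqslant1$. We claim that for large $N$, uniformly in $\zeta\in\mathcal I$, the matrix
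$$A=\frac1N\begin{pmatrix}0&\zeta\\ \zeta&-k\end{pmatrix}$$
is realized with leverage at most $2/(kN)$. We need $\kappa_3=\sqrt2\zeta/N$ and $\kappa_4=-2k/N$. As $\alpha\to+\infty$, we have $\ell_j\sim(-\alpha)^{j-1}\Phi'(\alpha)$. By continuity, the equation $\ell_3^4/|\ell_4|^3=\zeta^4/(2k^3N)$ has a solution $\alpha$ which tends to $+\infty$ with $N$. We take $\vartheta=\kappa_4\ell_3/(\kappa_3\ell_4)$, which is positive and tends to zero. This gives the required cumulants, and $h\leqslant\vartheta^2|\ell_2|\sim\kappa_3^2/|\kappa_4|=\zeta^2/(kN)$.

When $2/k<1-\bar h$, these $N+1$ sites form a model. All the variables $\xi_i$ are equal to $w$. With $S=\sum_{j\geqslant1}e_j$ and $z=e_0+S$, the linearized updates from \eq{Delta} are
$$W_0:\ e_0\leftarrow(1-\gamma)e_0+\gamma A_0S,\qquad\quad
W_j:\ e_j\leftarrow(1-\gamma)e_j+\gamma A(z-e_j).$$

\paragraph{Parallel updates.} Take any $\gamma>0$, any fixed $\zeta\in(0,1)$, and the model made of the sites $1,\dots,N$ alone. When all $e_j$ are equal, a linearized parallel update multiplies them by $(1-\gamma)I+\gamma(N-1)A$. This symmetric matrix has an eigenvalue below $-1$ if $k>2/\gamma$ and $N$ is large, which proves the claim made after Theorem~\ref{theo:local}.

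\subsection{Growth of the linearized chain}

Let $e^\circ$ be the vector with $e_0=(0,1)^\top$ and $e_j=0$ for $j\geqslant1$.

\begin{lemma}
\label{lemma:growth}
There are $k$, $N\geqslant2$ and $\zeta\in\mathcal I$, defining a model as above, such that $\limsup_t\frac1t\log|W_{i_t}\cdots W_{i_1}e^\circ|>0$ with positive probability.
\end{lemma}

\begin{proof}
A direct lower bound would have to exclude cancellations. We avoid this by the subharmonicity method of~\cite{herman,sorets}, and let $\zeta$ be complex. In this proof, $C$ may depend on $b$. We choose a small $\varepsilon>0$, then $k=\varepsilon^{-4}$, and then a large $N$.

We condition on $i_1\neq0$, and cut the sequence of indices into independent and identically distributed \emph{cycles}. Each cycle is a maximal run of nonzero indices followed by a maximal run of zeros, and its mean length is at most $2n$. Write $e_0=(x_1,x_2)^\top$, and let $F_r(\zeta)$ be the value of $x_2$ after $r$ cycles, starting from $e^\circ$.

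\paragraph{Upper bound for $|\zeta|=1$.} Here $|a|\leqslant3$. Let $Y=\sum_{j\geqslant1}|e_j|^2$. The update $W_0$ leaves $S$ and $Y$ unchanged, and gives $x_2'=-x_2/\zeta+\gamma az_2+\gamma bS_1$. Thus
\begin{align*}
|x_2'|^2&\leqslant(1+\varepsilon)|x_2|^2+C\varepsilon^{-1}(|z_2|^2+|S_1|^2),\\
|x_1'|^2&\leqslant\tfrac12|x_1|^2+C(|x_2|^2+|z_2|^2),\\
|z_2'|^2&\leqslant C(|x_2|^2+|z_2|^2+|S_1|^2).
\end{align*}
The update $W_j$ leaves $e_0$ unchanged, and adds $d_j=\gamma(Az-e_j-Ae_j)$ to $e_j$, $S$ and $z$. Let $\eta=Ck^2(|e_0|^2+|S|^2)/N$. We have $\sum_j|d_j|^2\leqslant CY+\eta$ and
$$\sum_jd_j=\gamma\big(\zeta z_2-S_1,\ \ \zeta z_1+x_2-(k+1)z_2\big)^\top-\gamma AS .$$
Therefore the changes caused by $W_j$, summed over $j=1,\dots,N$, are at most
\begin{align*}
&-\tfrac k2|z_2|^2+\tfrac Ck(|x_1|^2+|x_2|^2+|S_1|^2)+CY+\eta&&\text{for }|z_2|^2,\\
&-\tfrac12|S_1|^2+C|z_2|^2+CY+\eta&&\text{for }|S_1|^2,\\
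&-\tfrac14Y+\eta&&\text{for }Y.
\end{align*}
Consider
$$\mathcal V=|x_2|^2+\varepsilon(|x_1|^2+|z_2|^2)+\varepsilon^{-2}|S_1|^2+\varepsilon^{-3}Y,$$
and sum its changes over all $n$ indices. For small $\varepsilon$, the resulting coefficients of $|x_1|^2$, $|z_2|^2$, $|S_1|^2$ and $Y$ are negative, and that of $|x_2|^2$ is at most $C\varepsilon$. The terms in $\eta$ are at most $\varepsilon\mathcal V$ for large $N$. Thus one step multiplies $\mathcal V$ by at most $1+C\varepsilon/n$ in conditional expectation.

The first step of cycle $r+1$ is a stopping time, and it does not modify $x_2$. Optional stopping and Jensen's inequality give
\begin{equation}
\label{eq:upper}
\E\log|F_r(\zeta)|\leqslant C\varepsilon r+O(1)\qquad(r\to\infty),
\end{equation}
uniformly on $|\zeta|=1$.

\paragraph{Lower bound at $\zeta=0$.} A run of $l$ zeros replaces $e_0$ by $(1-\gamma)^le_0+(1-(1-\gamma)^l)A_0S$. Hence $\zeta$ times the matrix of a cycle is a polynomial in $\zeta$. At $\zeta=0$, it maps $e^\circ$ to $\gamma^{-1}(1-(1-\gamma)^l)Z\,e^\circ$, where $Z$ is the value of $S_2$ at the end of the run of nonzero indices, computed with $\zeta=0$. The polynomial $\tilde F_r(\zeta)=\zeta^rF_r(\zeta)$ therefore satisfies $\E\log|\tilde F_r(0)|\geqslant r\,\E\log|Z|$.

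Let $\kappa=k/N$, and let $y_j$ be the second coordinate of $e_j$. During the run, an update of site $j$ adds $d=-\gamma[\kappa(1+S_2-y_j)+y_j]$ to $y_j$. This is a damped coordinate minimization of
$$(1/\kappa-1)\sum_jy_j^2+(1+S_2)^2 ,$$
which starts at $1$ and decreases by at least $d^2/\kappa$ at each step. The sum of all $d^2$ is thus at most $\kappa$. The first step has $|d|\geqslant\kappa/2$, so that $(1+Z)^2\leqslant1-\kappa/4$, and $|Z|\geqslant\kappa/8$ always.

Given the past, $d$ has mean $-\gamma[k+(k+1-\kappa)S_2]/N$. Conditionally on the length $G$ of the run, $Z$ therefore has mean
$$\bar Z=-\frac{k}{k+1-\kappa}\Big[1-\Big(1-\frac{\gamma(k+1-\kappa)}{N}\Big)^G\Big].$$
Its conditional variance is at most $\kappa$, since $Z-\bar Z$ is a sum of the martingale increments of $S_2$ with weights in $[0,1]$.

We have $c\min\{1,G/N\}\leqslant|\bar Z|\leqslant1$, and $G$ is geometric with mean $n$. For fixed $k$, the event that $G\leqslant N^{3/4}$ or $|Z-\bar Z|>N^{-1/3}$ has probability $O(N^{-1/4})$. On this event we use $|Z|\geqslant\kappa/8$, and outside of it $Z/\bar Z\to1$ uniformly. Let $E$ be a standard exponential variable. Since $\log(G/N)$ is uniformly integrable,
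$$\liminf_{N\to\infty}\E\log|Z|\geqslant\E\log\Big[\frac{k}{k+1}\big(1-e^{-\gamma(k+1)E}\big)\Big]\geqslant-\frac Ck .$$
For small $\varepsilon$ and large $N$, we thus have $\E\log|\tilde F_r(0)|\geqslant-\varepsilon r$.

\paragraph{Transfer to the real interval.} Let $\varpi$ be the harmonic measure at $0$ of the unit disc slit along $\mathcal I$. It does not depend on $\varepsilon$, and $\varpi(\mathcal I)>0$. Since $\log|\tilde F_r|$ is subharmonic, $\log|\tilde F_r(0)|\leqslant\int\log|\tilde F_r|\,d\varpi$. We take expectations and use \eq{upper}:
$$\liminf_{r\to\infty}\int_{\mathcal I}\frac1r\,\E\log|F_r(\zeta)|\,d\varpi(\zeta)\geqslant\int_{\mathcal I}\log\frac1\zeta\,d\varpi(\zeta)-(C+1)\varepsilon .$$
The right-hand side is positive for small $\varepsilon$. On $\mathcal I$, the variable $\frac1r\log|F_r|$ is bounded from above by a constant times the average length of the first $r$ cycles, which is uniformly integrable. By the reverse Fatou lemma, there is $\zeta\in\mathcal I$ such that $\limsup_r\frac1r\log|F_r(\zeta)|>0$ with positive probability. The law of large numbers for the lengths of the cycles concludes the proof.
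\end{proof}

We fix this model from now on, and write $A_j=A$ for $j\geqslant1$.

\subsection{Growth in all directions}

Let $\mathcal S$ be the set of $e\in\rb^{2n}$ such that $\limsup_t\frac1t\log|W_{i_t}\cdots W_{i_1}e|\leqslant0$ almost surely. It is a linear subspace, invariant under every $W_i$, and it does not contain $e^\circ$. We claim that $\mathcal S=\{0\}$.

Let $\mathcal S_i\subset\rb^2$ be the space of the elements of $\mathcal S$ which are supported on site $i$. If $e\in\mathcal S$ is nonzero, then $W_ie-e\neq0$ for some $i$ by Proposition~\ref{prop:unique}, so that $\mathcal S_i\neq\{0\}$. Applying $W_j-I$ shows that $A_j\mathcal S_i\subset\mathcal S_j$ whenever $j\neq i$. All the matrices $A_j$ are invertible, hence these inclusions are equalities. Since $n\geqslant3$, the spaces $\mathcal S_i$ all coincide, and are invariant under both $A_0$ and $A$. These two symmetric matrices do not commute, because $a/b>0>-k/\zeta$, and thus have no common eigenvector. Hence $\mathcal S_i=\rb^2$ for all $i$, which contradicts $e^\circ\notin\mathcal S$.

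Let $H_i=\rb^{2n}$ if $\gamma<1$, and $H_i=\{e:\Delta_i=0\}$ if $\gamma=1$. Then $W_j$ is a bijection from $H_i$ to $H_j$. For $\gamma<1$, its determinant is $(1-\gamma)^2$. For $\gamma=1$, it is the projection onto $H_j$ along the vectors supported on site $j$, and no such nonzero vector lies in $H_i$, because $A_i$ is invertible.

We use the following consequence of~\cite[Theorem 3.9]{fk}. \emph{Let $B_1,B_2,\dots$ be independent and identically distributed invertible matrices, with $\log^+\|B_1\|$ and $\log^+\|B_1^{-1}\|$ integrable. For every fixed $e\neq0$, the sequence $\frac1r\log|B_r\cdots B_1e|$ converges almost surely to a non-random limit.}

We apply this on $H_0$ to the products of updates between successive occurrences of the index $0$. Their lengths are geometric, which gives the integrability. Since $\mathcal S=\{0\}$, all the limits are positive. By waiting for the first occurrence of $0$, we conclude that for every $i$ and every unit vector $e\in H_i$, the bounded sequence $\frac1t\log|W_{i_t}\cdots W_{i_1}e|$ has an almost surely positive limit. By dominated convergence, there is $t=t(i,e)$ such that
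\begin{equation}
\label{eq:expand}
\E\log|W_{i_t}\cdots W_{i_1}e|>2 .
\end{equation}
By continuity and compactness, $t(i,e)$ may be chosen measurable and bounded.

\subsection{The nonlinear chain}

\paragraph{The fixed point is never reached.} If $\gamma<1$, each update is injective and fixes $\lambda^*$. Since $\lambda^*\neq0$, we have $\lambda^t\neq\lambda^*$ for all $t$.

For $\gamma=1$, we first check that a probit update determines its cavity. With $s=\sqrt{1+v}$, the updated site is a Gaussian factor with mean $sF(\alpha)$ and variance $1+s^2G(\alpha)^2$, where
$$F=\alpha-\ell_1/\ell_2,\qquad G=(-1/\ell_2-1)^{1/2}.$$
From $\ell_2=-\ell_1(\ell_1+\alpha)$, we get $\ell_3=-\ell_2(2\ell_1+\alpha)-\ell_1$, and then $(F/G)'=\ell_3^2/(2G^3\ell_2^3)$. This is negative except possibly at isolated points. The site therefore determines $\alpha$, and then $s$.

Suppose now that $\lambda^*$ is first reached at time $t$, through an update of site $j$. Then $\lambda^{t-1}$ differs from $\lambda^*$ exactly at site $j$. We have $t\geqslant2$, since all $\tau_i^*$ are positive. The previous index $i$ is different from $j$, since undamped updates are idempotent. Thus $T_i(\lambda^{t-1})=\lambda_i^*=T_i(\lambda^*)$, although the two cavities differ. This is a contradiction.

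\paragraph{The fixed point repels.} After an update of site $i$, the error $e$ lies within $O(|e|^2)$ of $H_i$. Over a bounded number of steps, the true and linearized chains differ by $O(|e|^2)$. The maps $W_j:H_i\to H_j$ and their inverses are bounded. By \eq{expand}, there is thus a bounded neighborhood $\mathcal U$ of $\lambda^*$ with the following property. From any state in $\mathcal U\setminus\{\lambda^*\}$ obtained by an update, over a bounded number of steps determined by the state and the last index, $\log|e|$ has a bounded increment with mean at least $1$.

By the strong law of large numbers for martingales with bounded increments, $\log|e^t|$ tends to $+\infty$ almost surely on the event that the chain stays in $\mathcal U$ after a given time. This event therefore has probability zero.

Finally, every index is drawn infinitely often, so that any limit of $(\lambda^t)$ is a fixed point, and equals $\lambda^*$ by Proposition~\ref{prop:unique}. Hence the chain almost surely does not converge.

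\section{Proof of Theorem~\ref{theo:global}}
\label{app:global}

The algorithm depends on the prior only through the distribution of $(x_i^\top w)_i$, so we may assume that $p=d$. Let $D=d+\Gamma$. We denote by $\lambda^*(s)$ the fixed point for the prior covariance $s\Sigma_0$, and by $\|\cdot\|_s$ the associated norm from \eq{norm}. By Proposition~\ref{prop:unique}, $\lambda^*(s)$ is continuously differentiable in $s>0$.

\paragraph{Position of the fixed point.} Let $m_i=x_i^\top w_0$. Integration by parts gives $\E_i[\varphi_i'(u)(u-\mu_i)]=h_i$, and we have $\sum_ih_i\leqslant d$. We use \eq{mean} for the full likelihood and the prior covariance $s\Sigma_0$, followed by the convexity of $\varphi_i$:
\begin{align*}
\frac1s(\bar w-w_0)^\top\Sigma_0^{-1}(\bar w-w_0)&=\sum_i\big(h_i-\E_i[\varphi_i'(u)(u-m_i)]\big)\\
&\leqslant D-\sum_i\E_i[\varphi_i-\inf\varphi_i].
\end{align*}
Both the left-hand side and the last sum are thus at most $D$.

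The coefficients of $\lambda_i^*(s)$ in the basis $\psi(\xi_i)$ are $(-\sigma_i\E_i\varphi_i',-h_i/\sqrt2)$. We have $\sigma_i^2\leqslant sR^2$, $h_i\leqslant\beta sR^2$ and $(\varphi_i')^2\leqslant2\beta(\varphi_i-\inf\varphi_i)$. Therefore
\begin{equation}
\label{eq:start}
\|\lambda^*(s)\|_s^2\leqslant3e^L\beta sR^2D .
\end{equation}

\paragraph{Speed of the fixed point.} The derivative of the log-prior with respect to $\log s$ is $f_0(w)=(w-w_0)^\top\Sigma_0^{-1}(w-w_0)/(2s)$. The covariance of $q$ is at most $s\Sigma_0$, so that $\|f_0\|^2\leqslant d/2+D$.

Let $\dot e$ be the coefficients of the derivative of $\lambda^*(s)$ with respect to $\log s$. We apply Lemma~\ref{lemma:gauss} to $f=f_0+\sum_i\dot e_i^\top\psi(\xi_i)$. Differentiating the fixed-point equations gives $\dot e_i=A_i(z_i-\dot e_i)$, that is, $\dot e_i=A_iM_i^{-1}z_i$. Summing over eigenvectors as in Lemma~\ref{lemma:lyap}, we get $\|f\|^2=\cov_q(f,f_0)+\sum(a/m)z^2$. By \eq{eig} and \eq{sector},
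$$\frac{c_0}{2L}\|f\|^2+\sum_{a<0}\frac{|a|}{m}z^2\leqslant\|f\|\,\|f_0\| .$$
Thus $\|f\|\leqslant CL\sqrt D$, and the sum over $a<0$ is at most $CLD$. Since $a/m\leqslant\hh_i$ for $a>0$, and $|a|/m\leqslant CL\hh_i$ for $a<0$, we obtain $\|\dot e\|_s^2\leqslant CL^2D$.

The marginals and the cavities move at speeds $|z_i|$ and $|M_i^{-1}z_i|$, which are at most $C\|f\|$. By Proposition~\ref{prop:taylor}, $\log\hh_i$ moves at speed at most $CL\|f\|$. For any fixed nonzero vector of sites, the logarithm of its norm $\|\cdot\|_s$ is therefore $CL^2\sqrt D$-Lipschitz in $\log s$.

\paragraph{Induction over the stages.} We take $C_1$ large enough that $L\leqslant\Lambda$. Consecutive values of $\log s$ differ by $\Lambda/J$. For large $C_2$, the norms thus change by a factor of at most $2$ between consecutive stages, and the fixed points are at distance at most
$$r=C\Lambda^2\sqrt D/J$$
in the new norm. Let $\delta'=\delta/(J+1)$. For large $C_2$, we have $4r^2\leqslant c\delta'/L^7$, so that Theorem~\ref{theo:local} applies, with failure probability $\delta'$, from distance $2r$.

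With $C_2$ fixed, we enlarge $C_1$ so that the bound in \eq{start} at $s=e^{-\Lambda}$ is at most $r^2$. The first stage then starts within distance $2r$ of its fixed point. Since $\log(L/\delta')\leqslant C\Lambda$, for large $C_3$ each stage reduces the distance from $2r$ to $r/2$, and the next one starts within distance $2(r/2)+r=2r$.

We conclude by a union bound over the $J+1$ applications of Theorem~\ref{theo:local}. The last one, for $s=1$, gives the stated bound.

\end{document}
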